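# Instrumental variable estimation of the causal hazard ratio from the peak of the risk difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary instrument identifies an average treatment effect whenever no unmeasured factor modifies both the effect of the instrument and the effect of the treatment. The corresponding result for the population causal hazard ratio requires more: the effect of the instrument must not be modified at all. We show that the weaker condition suffices if follow-up is long enough. Under a marginal structural Cox model, the log hazard ratio is a fixed function of the peak height of the Wald risk difference curve. Whether follow-up has passed the peak is determined by the observed law. If follow-up ends before the peak then, under positivity, a non-null hazard ratio is not identified. We give a root-$n$ consistent estimator and confidence intervals that remain valid near the null. We also show that all regular asymptotically linear estimators in this model share one influence function. With a prognostic covariate in the structural Cox model, the hazard ratio is identified up to inversion from any length of follow-up, even if treatment is never recorded.

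***Keywords:*** Causal inference; Effect modification; Marginal structural Cox model; Semiparametric efficiency; Unmeasured confounding

## 1 Introduction

Treatment effects on a censored failure time are usually reported as hazard ratios. Wang et al. (2023) showed how a binary instrumental variable identifies the population causal hazard ratio despite unmeasured confounding. Their key assumption is that the instrument and the unmeasured confounders do not interact additively in determining treatment.

For the average treatment effect, this is only one of several sufficient conditions. The same Wald formula applies if the confounders instead do not modify the treatment effect (Wang and Tchetgen Tchetgen, 2018), so the analyst need not know which condition holds. More generally, it applies if there is no unmeasured common effect modifier (Cui and Tchetgen Tchetgen, 2021). It is natural to ask whether the hazard ratio has the same protection. At first sight it should not, because the Wald formula gives only the difference of two survival curves and the baseline hazard is unknown.

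In this paper, we show that it does. Under proportional hazards, the baseline hazard determines when the risk difference peaks, but not how high. The hazard ratio can therefore be read from the height of the peak. To our knowledge, this is the first identification of the population causal hazard ratio assuming only that there is no unmeasured common effect modifier. We prove two converses. First, identification fails if follow-up stops before the peak. Second, no other part of the curve adds first-order information. The latter remains true, at laws without unmeasured confounding, for an analyst who assumes that one of the two no-interaction conditions holds without knowing which. We also give extensions to two-sample designs, to hazard ratios conditional on the confounders, and to studies without treatment data.

Much earlier work has a different target, namely the hazard ratio among compliers (Loeys and Goetghebeur, 2003; Kianian et al., 2021) or among the treated (Martinussen et al., 2019). The multiplicative instrumental variable model of Liu et al. (2025) also concerns effects among the treated.

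Among methods for population effects, the approach of Wang et al. (2023) has been augmented by Baer et al. (2023) and extended to time-varying treatments by Cui et al. (2023). Both retain the restriction on the treatment model. Tedesco et al. (2023) assume rank invariance of the potential failure times. Martínez-Camblor et al. (2021) assume that the instrument is independent of the outcome given treatment alone, which generally fails under confounding. Cui and Tchetgen Tchetgen (2021) and Chen et al. (2025) use the absence of a common effect modifier for additive contrasts, but return to the stronger assumption for individual counterfactual means.

## 2 Background

### 2.1 Framework and notation

Let $Z$ be a binary instrument, $D$ a binary treatment, $X$ the measured covariates and $U$ the unmeasured ones. Write $L=(X,Z,D)$. The potential failure times are $T(0),T(1)$, and $T=T(D)$. Follow-up ends at $\tau<\infty$, so the censoring time satisfies $C\le\tau$. We observe independent copies of $(L,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$.

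Let $F_d$, $S_d=1-F_d$, $\lambda_d$ and $\Lambda_d$ denote the distribution, survival, hazard and cumulative hazard functions of $T(d)$. Symbols without the subscript refer to $T$. We assume the marginal structural Cox model (Hernán et al., 2000)
$$
\lambda_d(t)=\lambda_0(t)e^{\psi d},\qquad 0\le t\le\tau, \tag{1}
$$
where $\lambda_0$ is positive and integrable. Define
$$
p_z(X,U)=P(D=1\mid Z=z,X,U),\qquad \delta(X,U)=p_1(X,U)-p_0(X,U),
$$
and define $p_z(X)$ and $\delta(X)$ likewise without conditioning on $U$.

**Assumption 1 (Independence).** $Z\perp\!\!\!\perp U\mid X$.

**Assumption 2 (Relevance).** $|\delta(X)|$ and $f(z\mid X)=P(Z=z\mid X)$ are bounded away from zero.

**Assumption 3 (Sufficiency of $U$).** $T(d)\perp\!\!\!\perp(D,Z)\mid X,U$ for $d=0,1$.

**Assumption 4 (Censoring).** $C\perp\!\!\!\perp T\mid L$, and $P(C=\tau\mid L)$ is bounded away from zero.

Wang et al. (2023) state their censoring condition marginally, but the independence in Assumption 4 holds in their causal diagram. Assumption 4 identifies $F(t\mid L)$, and hence $F(t\mid Z,X)$, for $t\le\tau$. We call a joint law of all observed and latent variables a *specification*.

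### 2.2 Instrumental variable methods

Define the conditional and marginal *Wald curves*
$$
W(t\mid X)=\frac{F(t\mid Z=1,X)-F(t\mid Z=0,X)}{\delta(X)},\qquad W(t)=E\{W(t\mid X)\}. \tag{2}
$$
Let $R(t\mid X,U)=F_1(t\mid X,U)-F_0(t\mid X,U)$. Assumptions 1 and 3 give
$$
F(t\mid Z=z,X)=E\{F_0(t\mid X,U)+p_z(X,U)R(t\mid X,U)\mid X\},
$$
so that
$$
W(t\mid X)=F_1(t\mid X)-F_0(t\mid X)+\frac{\operatorname{cov}\{\delta(X,U),R(t\mid X,U)\mid X\}}{\delta(X)}. \tag{3}
$$
The last term vanishes under either condition of Wang and Tchetgen Tchetgen (2018):
$$
\delta(X,U)\text{ does not depend on }U; \tag{4a}
$$
$$
R(t\mid X,U)\text{ does not depend on }U\text{ for }t\le\tau. \tag{4b}
$$

Wang et al. (2023) assume (4a). With $\omega_0=(2Z-1)/\{f(Z\mid X)\delta(X)\}$, it yields each counterfactual curve separately:
$$
F_d(t)=(2d-1)E\{\omega_0I(D=d,T\le t)\}.
$$
Under (4b) this formula generally fails, and a different one applies:
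$$
F_0(t)=F(t)-E\{D\,W(t\mid X)\}.
$$
To use either formula, one must know which condition is true. We shall assume only the following, which is implied by each.

**Assumption 5 (No unmeasured common effect modifier).** For all $t\le\tau$,
$$
\operatorname{cov}\{\delta(X,U),R(t\mid X,U)\mid X\}=0.
$$

This is the condition of Cui and Tchetgen Tchetgen (2021), applied to $I(T\le t)$. It holds automatically under the sharp null. It also holds if $U$ has two conditionally independent components, one modifying the effect of the instrument and the other the effect of the treatment. We write $\mathcal M$ for the set of observed laws generated under (1) and Assumptions 1–5.

## 3 Identification and estimation of the causal hazard ratio

### 3.1 Identification from the peak

By (1), (3) and Assumption 5,
$$
W(t)=G_\psi\{\Lambda_0(t)\},\qquad G_\psi(u)=e^{-u}-\exp(-e^\psi u). \tag{5}
$$
In differential form, $dW=(e^\psi S_1-S_0)\,d\Lambda_0$. It may seem that this can be solved for $\Lambda_0$ at any trial value of $\psi$, leaving $\psi$ unidentified. However, the solution must pass through the time at which $e^\psi S_1-S_0$ vanishes.

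Under (4a), this coefficient is the weighted risk set $E\{\omega_0e^{\psi D}I(T\ge t)\}$. Wang et al. (2023) noticed that it is zero under the null, and modified their weights to avoid it. Away from the null it has a single zero, and that zero determines $\psi$.

To make this precise, define
$$
u_\psi=\frac{\psi}{e^\psi-1},\qquad M(\psi)=G_\psi(u_\psi)=(1-e^{-\psi})e^{-u_\psi}, \tag{6}
$$
with $u_0=1$. The function $M$ is an increasing bijection from $\mathbb R$ to $(-1,1)$, with $M'(\psi)=u_\psi e^{-u_\psi}$. Formula (6) itself is elementary and not new: it is the Youden index of the Lehmann family of receiver operating characteristic curves, a family studied by Gönen and Heller (2010).

We say that follow-up is *sufficient* if $\Lambda_0(\tau)\ge u_\psi$, and then define $t^*$ by $\Lambda_0(t^*)=u_\psi$.

**Theorem 1.** *Suppose that (1) and Assumptions 1–5 hold. Let $m$ be the value of $W$ at a maximizer of $|W|$ on $[0,\tau]$.*

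*(a) If follow-up is sufficient, then*
$$
\psi=M^{-1}(m). \tag{7}
$$

*(b) For any length of follow-up, $m$ has the sign of $\psi$, and $|\psi|\ge|M^{-1}(m)|$.*

*(c) The curve $W$ is non-monotone on $[0,\tau]$ if and only if $\psi\ne0$ and $\Lambda_0(\tau)>u_\psi$. In that case $\psi$, $S_0$ and $S_1$ are identified on $[0,\tau]$, with no prior assumption on follow-up.*

For example, a peak risk difference of $1/4$ means a hazard ratio of exactly 2, whatever the baseline hazard. For small effects, $\psi=e\,m+O(m^3)$, where $e=2.718\ldots$

**Remark 1.** Follow-up is sufficient if both $S_0(\tau)$ and $S_1(\tau)$ are at most $1/e$. For a hazard ratio of 2 or $1/2$, the peak occurs when the two survival probabilities are $1/2$ and $1/4$. Formula (7) is therefore suited to common events, such as progression or death in advanced cancer.

### 3.2 Necessity of sufficient follow-up, and extensions

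The observed law contains much more than $W$, and one might hope that the remainder identifies $\psi$ when follow-up is short. Theorem 2 rules this out.

Call a specification *positive* if, for some $c>0$ and all $d,z$, the following hold almost surely:

- $c\le p_z(X,U)\le1-c$;
- the density $f_d(t\mid X,U)$ of $T(d)$ lies in $[c,1/c]$ on $[0,\tau]$;
- $S_d(\tau\mid X,U)\ge c$.

**Theorem 2.** *Consider a positive specification satisfying (1) and Assumptions 1–5, with $\psi\ne0$ and $\Lambda_0(\tau)<u_\psi$. For every $\psi'$ in a neighborhood of $\psi$, the same observed law is generated by a specification satisfying (1) and Assumptions 1–5 with log hazard ratio $\psi'$.*

The argument behind Theorem 1 extends in three directions. First, $W$ depends only on the laws of $(X,Z,T)$ and $(X,Z,D)$. If censoring is independent of $T$ given $(Z,X)$, treatment and survival may therefore be recorded in different samples from the same population.

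Second, the peak remains interpretable without (1) or Assumption 5.

**Proposition 1.** *Suppose that Assumptions 1–4 hold and $\delta(X,U)/\delta(X)\ge0$.*

*(a) If (1) holds in the population reweighted by $\delta(X,U)/\delta(X)$, then Theorem 1 applies to that population.*

*(b) If $e^{-\beta}\le\lambda_1(t\mid X,U)/\lambda_0(t\mid X,U)\le e^\beta$ for all $t\le\tau$, then $\beta\ge|M^{-1}(m)|$.*

In a randomized trial without covariates or defiers, part (a) recovers the complier hazard ratio from the two intention-to-treat curves and the difference in treatment uptake. Part (b) bounds the confounder-specific hazard ratio without a rare event approximation.

Third, a prognostic covariate in the structural model removes the need for long follow-up. It also removes the need for treatment data, a feature that Cui and Tchetgen Tchetgen (2021) noted for the sign of an effect. Suppose, in place of (1), that
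$$
\lambda_d(t\mid X)=\lambda^\circ(t)\,r(X)\,e^{\psi_cd},\qquad 0\le t\le\tau, \tag{8}
$$
where $\lambda^\circ$ is positive and integrable, and $r$ is an unknown positive function that is not almost surely constant.

**Proposition 2.** *Under (8) and Assumptions 1–5, $\psi_c$ is identified for every $\tau>0$. If Assumption 4 holds with $(X,Z)$ in place of $L$, then $|\psi_c|$ is identified from the law of $(X,Z,Y,\Delta)$ alone. So is $\psi_c$ if the sign of $\delta(X)$ is known.*

Proposition 2 relies on higher-order features of the intention-to-treat curves, and we make no claim about the precision it allows.

### 3.3 Estimation

Let $\widehat W$ be a step-function estimator of $W$, and let $\hat t$ maximize $|\widehat W|$. We propose
$$
\widehat\psi=M^{-1}(\widehat m),\qquad \widehat m=\widehat W(\hat t), \tag{9}
$$
where $M^{-1}$ is set to $\pm\infty$ outside $(-1,1)$.

At $\psi=0$ the Wald curve is flat, and $\widehat\psi$ is not asymptotically normal. To obtain intervals that remain valid there, we estimate the set of near-maximizers, as in Chernozhukov et al. (2013). Let $B^*$ be a bootstrap version of $\sqrt n(\widehat W-W)$. Choose $\kappa_n\to\infty$ with $\kappa_n=o(\sqrt n)$, and put
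$$
\widehat A=\{t:|\widehat W(t)|\ge|\widehat m|-\kappa_n/\sqrt n\}.
$$
Let $\sqrt n\,\hat r$ be the $1-\alpha$ bootstrap quantile of $\sup_{\widehat A}|B^*|$. The confidence interval is the image under $M^{-1}$ of
$$
\begin{cases}
[\widehat m-\hat r,\ \widehat m+\hat r] & \text{if }|\widehat m|>\hat r,\\
[-|\widehat m|-\hat r,\ |\widehat m|+\hat r] & \text{otherwise.}
\end{cases} \tag{10}
$$

**Theorem 3.** *Let the data be drawn from $P_n\in\mathcal M$ with sufficient follow-up, and with parameters $\psi_n$, $W_n$ and $t_n^*\to t^*$. Suppose that $B_n=\sqrt n(\widehat W-W_n)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered continuous Gaussian process $B$, with $\sigma^2=\operatorname{var}B(t^*)>0$. Suppose also that $B^*$ converges weakly to $B$ given the data, in probability.*

*(a) The interval (10) has asymptotic coverage at least $1-\alpha$. This includes sequences with $\psi_n\to0$ at any rate.*

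*(b) If $P_n=P$ is fixed and $\psi\ne0$, then*
$$
\sqrt n(\widehat\psi-\psi)=B_n(t^*)/M'(\psi)+o_p(1),
$$
*and the interval has endpoints $\widehat\psi\pm z_{1-\alpha/2}\,\sigma/\{\sqrt nM'(\psi)\}+o_p(n^{-1/2})$.*

Thus estimating the location of the peak has no first-order cost.

When $X$ takes finitely many values, one may insert sample proportions and Kaplan–Meier estimates within levels of $L$ into (2). For a fixed law, both convergence conditions then follow from the functional delta method (van der Vaart and Wellner, 1996, §3.9). The resulting $\widehat W(t)$ has the nonparametric influence function
$$
IF_t=W(t\mid X)-W(t)+\omega_0\big[J_t-F(t\mid Z,X)-W(t\mid X)\{D-p_Z(X)\}\big], \tag{11}
$$
where
$$
J_t=F(t\mid L)+S(t\mid L)\int_0^t\frac{d\widetilde N(s)}{P(Y\ge s\mid L)}
$$
and $\widetilde N(s)=\Delta I(Y\le s)-\Lambda(Y\wedge s\mid L)$. Expression (11) is the influence function of Wang and Tchetgen Tchetgen (2018, Theorem 5), with $I(T\le t)$ replaced by its usual censored-data version. It is the nonparametric influence function for general $X$ as well.

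### 3.4 Efficiency

The estimator (9) effectively uses one time point, which may appear wasteful. Theorem 4 shows that nothing is lost.

Call a positive specification *smooth* if $f_d(t\mid X,U)$ has derivatives of all orders in $t\in[0,\tau]$, each uniformly bounded, and $C$ has no atoms in $[0,\tau)$ given $L$. Let $\mathcal M_a$ and $\mathcal M_b$ be the subsets of $\mathcal M$ generated under (4a) and (4b), respectively.

**Theorem 4.** *Let $P$ be generated by a smooth positive specification satisfying (1) and Assumptions 1–5, with $\psi\ne0$ and $\Lambda_0(\tau)>u_\psi$.*

*(a) Every estimator of $\psi$ that is asymptotically linear at $P$ and regular in $\mathcal M$ has influence function $IF_{t^*}/M'(\psi)$.*

*(b) If $f_d(t\mid X,U)$ does not depend on $U$, the same conclusion holds for estimators that are regular only in $\mathcal M_a\cup\mathcal M_b$.*

In the setting of part (b), both (4a) and (4b) are compatible with $P$. An asymptotically linear estimator with any other influence function is then locally biased under at least one of them.

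## 4 Comparison with the weighted estimator

We compare (9) analytically with the closed-form estimator of Wang et al. (2023), assuming no covariates and complete follow-up. Let $F_d^w$ be the law of $T(d)$ in the population reweighted by $\delta(U)/E\{\delta(U)\}$. Their estimator of $e^\psi$ converges to
$$
\frac{\int(1-F_0^w)\,dF_1^w}{\int(1-F_1^w)\,dF_0^w}=\frac{1+\xi}{1-\xi},\qquad \xi=2\int W\,dF_0^w. \tag{12}
$$
The equality follows from $F_1^w=F_0^w+W$ and integration by parts.

We first consider bias. Take marginal densities $f_0,f_1$ with hazard ratio 2, so that $f_{\min}=\min(f_0,f_1)$ has mass $3/4$. Let $U$ be binary with $P(U=1)=\epsilon$, and let the instrument affect treatment only when $U=1$. For any density $h\le f_{\min}/\epsilon$, set
$$
f_d(\cdot\mid U=1)=f_d-f_{\min}+\tfrac34h.
$$
The marginals determine $f_d(\cdot\mid U=0)$, which is nonnegative by the bound on $h$. Condition (4b) holds, so (7) returns the hazard ratio 2. In contrast,
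$$
\xi=\frac1{16}+\frac32\int Wh.
$$
As $\epsilon$ and $h$ vary, $\int Wh$ ranges over $(0,1/4)$. The limit (12) therefore takes every value strictly between $17/15\approx1.13$ and $23/9\approx2.56$.

We next consider variance, when there is no confounding and $\psi\to0$. By (11), the asymptotic variance of $\sqrt n(\widehat\psi-\psi)$ tends to $(e-1)E(\omega_0^2)$. At the null, the plug-in estimator of the logarithm of (12) has influence function $4\omega_0\{1/2-F(T)\}$, with variance $\tfrac43E(\omega_0^2)$. The ratio of standard errors is $\{3(e-1)/4\}^{1/2}\approx1.14$. In this benchmark, dropping (4a) costs about 14% in standard error relative to their closed-form estimator.

## 5 Discussion

We have shown that the condition identifying the average treatment effect also identifies the causal hazard ratio, once follow-up passes the peak of the risk difference. For rare outcomes, Theorem 2 shows that some further restriction, such as (4a) or (8), is needed. With sufficient follow-up, a discrepancy between (9) and the estimator of Wang et al. (2023) is evidence against the conjunction of (1) and (4a).

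Several questions remain. First, our inferential results are asymptotic. Maximization tends to bias $\widehat m$ away from zero, and we have not studied this bias in finite samples. Second, with continuous covariates, the conditions of Theorem 3 must be verified for the chosen estimator of $W$. Third, with competing risks or time-varying treatments, the Wald curves no longer satisfy a scalar equation such as (5). It is open whether their turning points still identify hazard ratios.

# Supplementary Material

## S1 Proof of Theorem 1

If $\psi=0$, then $W\equiv0$ and the claims are immediate. Otherwise put $\theta=e^\psi$. The function $G_\psi$ has the sign of $\psi$ on $(0,\infty)$. Its derivative $\theta e^{-\theta u}-e^{-u}$ has the sign of $\psi$ for $u<u_\psi$ and the opposite sign for $u>u_\psi$. Hence $|G_\psi|$ increases strictly on $[0,u_\psi]$ and decreases strictly afterwards.

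The identity $\theta u_\psi=u_\psi+\psi$ gives (6). Since $G_\psi'(u_\psi)=0$,
$$
M'(\psi)=\partial_\psi G_\psi(u)\big|_{u=u_\psi}=\theta u_\psi e^{-\theta u_\psi}=u_\psi e^{-u_\psi}>0.
$$
This extends to $\psi=0$ by smoothness of (6). Moreover, $M$ is odd and $M(\psi)\to1$ as $\psi\to\infty$.

Now $\Lambda_0$ is an increasing bijection from $[0,\tau]$ to $[0,\Lambda_0(\tau)]$. By (5), $m=M(\psi)$ if $\Lambda_0(\tau)\ge u_\psi$, and $m=G_\psi\{\Lambda_0(\tau)\}$ otherwise. This proves (a), (b) and the equivalence in (c).

The observed law determines $W$. If $W$ is non-monotone, every compatible specification has sufficient follow-up, and so has $\psi=M^{-1}(m)$. Finally, $\Lambda_0(t)$ is the unique root of $G_\psi(u)=W(t)$ in $[0,u_\psi]$ when $t\le t^*$, and in $[u_\psi,\infty)$ when $t\ge t^*$. This identifies $S_0$ and $S_1$. ∎

## S2 A lemma on constructing specifications

Collapse all times beyond $\tau$ to one point, and take densities with respect to Lebesgue measure on $[0,\tau]$ plus a unit mass at that point. Let $q_{dz}(t\mid x)$ be the joint density of $(D=d,T=t)$ given $Z=z$ and $X=x$. An observed law is determined by $q$, the law of $(X,Z)$, and the law of $C$ given $L$. The conditional Wald curve has density
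$$
w=(q_{01}+q_{11}-q_{00}-q_{10})/\delta(x),
$$
which has total mass zero. By (3), Assumption 5 is equivalent to
$$
f_1(\cdot\mid X)-f_0(\cdot\mid X)=w(\cdot\mid X). \tag{S1}
$$

In all constructions below, the confounder is drawn independently of $Z$ given $X$. The potential failure times are drawn independently of $(Z,D)$ given $X$ and the confounder. The censoring time is drawn independently of everything else given $L$. The independences in Assumptions 1, 3 and 4 then hold by construction.

**Lemma S1.** *Fix a positive specification, with densities $q$ and $f_d(\cdot\mid x)$. There is $\eta>0$ with the following property. Let $P'$ be an observed law satisfying Assumptions 2 and 4, whose $X$-marginal is equivalent to the original one, and with $\sup|q'-q|<\eta$. Let $g_d(\cdot\mid x)$ be probability densities with $\sup|g_d-f_d|<\eta$ and $g_1-g_0=w'$. Then $P'$ is generated by a specification satisfying Assumptions 1–5 in which $T(d)$ has density $g_d$ given $X$.*

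*Proof.* Primes denote quantities belonging to $P'$ or to the new specification. Enlarge $U$ by two independent uniform signs $V_0,V_1\in\{-1,1\}$, and put $\gamma=c/2$. Define new treatment probabilities
$$
\pi_{1z}=p_z(X,U)+p'_z(X)-p_z(X)+\gamma V_z,\qquad \pi_{0z}=1-\pi_{1z}.
$$
These lie in $(0,1)$ for small $\eta$. Set
$$
\tilde f_d=f_d(t\mid X,U)+g_d(t\mid X)-f_d(t\mid X),\qquad
r_{dz}=q'_{dz}-E(\pi_{dz}\tilde f_d\mid X).
$$
Each $r_{dz}$ has total mass zero, since $E(\pi_{1z}\mid X)=p'_z(X)$. It is uniformly $O(\eta)$, since the term $\gamma V_z$ averages to zero against $\tilde f_d$. By positivity,
$$
f'_d=\tilde f_d+(2d-1)(V_0r_{d0}+V_1r_{d1})/\gamma
$$
is therefore a probability density for small $\eta$.

Clearly $E(f'_d\mid X)=g_d$. Also $E(\pi_{dz}V_j\mid X)=(2d-1)\gamma I(j=z)$, so
$$
E(\pi_{dz}f'_d\mid X)=E(\pi_{dz}\tilde f_d\mid X)+r_{dz}=q'_{dz}.
$$
The new specification thus generates $P'$, and Assumption 5 follows from (S1). ∎

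## S3 Proof of Theorem 2

The derivative of $G_\psi$ has no zero on the compact interval $[0,\Lambda_0(\tau)]$. By the implicit function theorem, for $\psi'$ near $\psi$ there is a smooth function $K(\psi',u)$ on this interval with
$$
G_{\psi'}\{K(\psi',u)\}=G_\psi(u),\qquad K(\psi,u)=u,\qquad K(\psi',0)=0.
$$
It is strictly increasing in $u$. Let $b$ be the density with cumulative hazard $\widetilde\Lambda=K(\psi',\Lambda_0)$. Since $\lambda_0$ is bounded, $b\to f_0$ uniformly as $\psi'\to\psi$.

Apply Lemma S1 to the unchanged observed law, with
$$
g_d(t\mid x)=f_d(t\mid x)+b(t)-f_0(t).
$$
In the resulting specification, $T(0)$ has survival function $e^{-\widetilde\Lambda}$. That of $T(1)$ is
$$
e^{-\widetilde\Lambda}-W=e^{-\widetilde\Lambda}-G_{\psi'}(\widetilde\Lambda)=\exp(-e^{\psi'}\widetilde\Lambda).
$$
Hence (1) holds with parameter $\psi'$. ∎

## S4 Proof of Proposition 1

By (3), $W(t)=E\{R(t\mid X,U)\,\delta(X,U)/\delta(X)\}$. The weights are nonnegative with mean one, so $W$ is the causal risk difference in the reweighted population. Equation (5) then holds for that population, which proves (a).

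Under the condition in (b), with $u=\Lambda_0(t\mid X,U)$,
$$
-M(\beta)\le G_{-\beta}(u)\le R(t\mid X,U)\le G_\beta(u)\le M(\beta).
$$
Averaging gives $|m|\le M(\beta)$. ∎

## S5 Proof of Proposition 2

Under either censoring condition, the data identify
$$
H(t\mid x)=F(t\mid Z=1,x)-F(t\mid Z=0,x)=\delta(x)\,G_{\psi_c}\{r(x)\Lambda^\circ(t)\},
$$
where $\Lambda^\circ(t)=\int_0^t\lambda^\circ$. For $t>0$, this has the sign of $\delta(x)\psi_c$. In particular, $H\equiv0$ exactly when $\psi_c=0$. It remains to show that $H$ determines $|\psi_c|$ when $\psi_c\ne0$.

Put $k=\tanh(\psi_c/2)$ and $g_k(v)=e^{-v}\sinh(kv)/k$. Then $G_{\psi_c}(u)=2k\,g_k\{(1+e^{\psi_c})u/2\}$. Consider two specifications with the same $H$ outside a null set of $x$. Outside that set, choose $x_0,x_1$ with $\rho=r(x_1)/r(x_0)\ne1$ in the first specification. The path $t\mapsto(H(t\mid x_0),H(t\mid x_1))$ traces an initial arc of
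$$
\Gamma(v)=(y_0,y_1)=\big(c_0\,g_k(v),\ c_1\,g_k(\rho v)\big),\qquad v\ge0,
$$
where $c_j=2k\delta(x_j)\ne0$.

We have $g_k(v)=v-v^2+\zeta v^3+O(v^4)$, with $\zeta=1/2+k^2/6$. Inverting this series and writing $y=y_0/c_0$ gives
$$
\frac{y_1}{c_1\rho}=y+(1-\rho)y^2+(1-\rho)\{2-(1+\rho)\zeta\}y^3+O(y^4).
$$
The coefficients of $y_1=\beta_1y_0+\beta_2y_0^2+\beta_3y_0^3+\cdots$ are determined by $H$. Since $\beta_2\ne0$, the second specification also has $\rho\ne1$. In both,
$$
\frac{\beta_1\beta_3}{\beta_2^2}=\frac{2-(1+\rho)\zeta}{1-\rho}. \tag{S2}
$$

We now show that the two values of $\rho$ agree. The derivative of $g_k$ has exactly one zero, which is positive. As $\rho\ne1$, the velocity of $\Gamma$ never vanishes, so its arc-length parametrization is real analytic. The two arc-length parametrizations agree on an initial interval, and hence on their common domain.

Each curve avoids the origin for $v>0$ and tends to it as $v\to\infty$. Neither can therefore be a proper initial arc of the other, and the two coincide. Since $\log g_k(v)\sim-(1-|k|)v$, the ratio $\log|y_1|/\log|y_0|$ tends to $\rho$ at the far end of the curve. Thus $\rho$ is the same in both specifications. By (S2), so are $k^2$ and $|\psi_c|$. ∎

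## S6 Proof of Theorem 3

(a) Let $m_n=M(\psi_n)$, and define the deterministic compact set
$$
A_n=\{t:|W_n(t)|\ge|m_n|-\kappa_n/(2\sqrt n)\}.
$$
It contains $t_n^*$. With probability tending to one, $\sup|B_n|\le\kappa_n/4$. On that event, the triangle inequality gives $\hat t\in A_n\subseteq\widehat A$.

Every subsequence has a further subsequence along which $A_n$ converges in the Hausdorff metric to a compact set $A\ni t^*$. Since $B$ is continuous, $\sup_{A_n}|B_n|$ converges in law to $\sup_A|B|$. The same holds conditionally for $\sup_{A_n}|B^*|$.

The limit is the norm of a nonzero centered Gaussian element of $C(A)$, so its distribution function is continuous and strictly increasing on $[0,\infty)$. The bootstrap quantile over $A_n$ therefore converges in probability to the quantile of the limit. The quantile over $\widehat A\supseteq A_n$ is at least as large. Hence
$$
\liminf_n P_n\Big(\hat t\in A_n,\ \sup_{A_n}|\widehat W-W_n|\le\hat r\Big)\ge1-\alpha.
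$$

On this event,
$$
|\widehat m|\le|W_n(\hat t)|+\hat r\le|m_n|+\hat r,\qquad
|m_n|\le|\widehat W(t_n^*)|+\hat r\le|\widehat m|+\hat r.
$$
If also $|\widehat m|>\hat r$, then $W_n(\hat t)$ has the sign of $\widehat m$. So does $m_n$, because $W_n$ does not change sign. In both cases of (10), the interval contains $m_n$.

(b) Take $\psi>0$, the other case being symmetric. The curve $W$ is continuous and nonnegative, with unique maximizer $t^*$. Uniform consistency gives $\hat t\to t^*$ in probability, and $\widehat m=\sup\widehat W$ with probability tending to one. On the latter event,
$$
B_n(t^*)\le\sqrt n(\widehat m-m)\le B_n(\hat t).
$$
By asymptotic equicontinuity, the two bounds differ by $o_p(1)$. The delta method gives the stated expansion.

With probability tending to one, $\widehat A$ contains $t^*$ and lies in any given neighborhood of it. Hence $\sqrt n\,\hat r\to z_{1-\alpha/2}\sigma$ in probability, and the first case of (10) applies with probability tending to one. Expanding $M^{-1}$ gives the endpoints. ∎

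## S7 Proof of Theorem 4

After relabeling treatments if necessary, we may take $\psi>0$. We use a standard consequence of Le Cam's third lemma. Suppose that an estimator with influence function $\chi$ is regular along a submodel that is differentiable in quadratic mean with score $s$. Then $E(\chi s)$ equals the derivative of the parameter along that submodel.

*Step 1: a dense set of scores.* Define $P_\epsilon$ by three perturbations. Multiply the density of $L$ by $1+\epsilon h_0(L)$. Multiply the failure hazard given $L$ by $1+\epsilon h_1(t,L)$. Multiply the censoring hazard on $[0,\tau)$ by $1+\epsilon h_2(t,L)$. Here the $h_j$ are bounded, $E(h_0)=0$, and $h_1$ has bounded $t$-derivatives of every order. The score is
$$
s=h_0+\int h_1\,d\widetilde N+\int h_2\,d\widetilde N^C,
$$
where $\widetilde N^C$ is the compensated censoring process.

By martingale representation for a single jump (Davis, 1976), every mean-zero square-integrable function of the observation has this form with square-integrable $h_j$. These scores are therefore dense in $L_2^0(P)$. Our assumptions also imply that $q_\epsilon\to q$ uniformly and that $W_\epsilon(t)$ is jointly smooth in $(\epsilon,t)$.

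*Step 2: the perturbed Wald curve has the form (5).* The derivative of $W$ vanishes only at $t^*\in(0,\tau)$, and
$$
W''(t^*)=(1-e^\psi)e^{-u_\psi}\lambda_0(t^*)^2<0.
$$
For small $\epsilon$, the curve $W_\epsilon$ therefore has a single critical point $t_\epsilon$. It is a nondegenerate maximum and depends smoothly on $\epsilon$. Put $m_\epsilon=W_\epsilon(t_\epsilon)$ and $\psi_\epsilon=M^{-1}(m_\epsilon)$, and define
$$
\Phi_\epsilon(t)=\operatorname{sign}(t-t_\epsilon)\{m_\epsilon-W_\epsilon(t)\}^{1/2},\qquad
\Psi_\epsilon(u)=\operatorname{sign}(u-u_{\psi_\epsilon})\{m_\epsilon-G_{\psi_\epsilon}(u)\}^{1/2}.
$$

By Taylor's formula, $m_\epsilon-W_\epsilon(t)$ equals $(t-t_\epsilon)^2$ times a smooth positive function of $(\epsilon,t)$. Thus $\Phi_\epsilon(t)$ is jointly smooth, and its $t$-derivative is positive. The same argument shows that $\Psi_\epsilon$ is a smooth family of increasing diffeomorphisms from $\mathbb R$ onto $(-\infty,\sqrt{m_\epsilon})$. This interval contains the range of $\Phi_\epsilon$, because $W_\epsilon(\tau)>0$.

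Set $\Lambda_\epsilon=\Psi_\epsilon^{-1}\circ\Phi_\epsilon$. This function is jointly smooth, has positive $t$-derivative, and equals the baseline cumulative hazard at $\epsilon=0$. It vanishes at $t=0$, since $\Phi_\epsilon(0)=\Psi_\epsilon(0)=-\sqrt{m_\epsilon}$. By construction,
$$
W_\epsilon=G_{\psi_\epsilon}\circ\Lambda_\epsilon. \tag{S3}
$$

*Step 3: proof of (a).* Let $b_\epsilon$ be the density with cumulative hazard $\Lambda_\epsilon$. Apply Lemma S1 to $P_\epsilon$, with
$$
g_0(t\mid x)=f_0(t\mid x)+b_\epsilon(t)-E_\epsilon\{f_0(t\mid X)\},\qquad g_1=g_0+w_\epsilon.
$$
These converge uniformly to $f_d(t\mid x)$, so the lemma applies for small $\epsilon$. In the resulting specification, $T(0)$ has density $b_\epsilon$. By (S3), model (1) holds with parameter $\psi_\epsilon$. Hence $P_\epsilon\in\mathcal M$.

Since $W'(t^*)=0$ and $IF_t$ is the nonparametric influence function of $W(t)$,
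$$
\frac{d\psi_\epsilon}{d\epsilon}\Big|_{0}=\frac{\partial_\epsilon W_\epsilon(t^*)|_0}{M'(\psi)}=\frac{E(IF_{t^*}\,s)}{M'(\psi)}. \tag{S4}
$$
Regularity equates this with $E(\chi s)$ for a dense set of scores. Therefore $\chi=IF_{t^*}/M'(\psi)$.

*Step 4: proof of (b).* We write each score $s$ as the difference of a score in $\mathcal M_a$ and a score in $\mathcal M_b$.

For an observed law $Q$ and a small function $k(t)$ of total mass zero, let $Q\oplus k$ be obtained by the replacements
$$
q_{0z}\mapsto q_{0z}-p_z(x)k,\qquad q_{1z}\mapsto q_{1z}+p_z(x)k.
$$
This leaves $w$, the law of $L$ and the censoring law unchanged. It adds $k$ to the function $a=(q_{00}-q_{01})/\delta(x)$. Under $P$ we have $a=f_0(\cdot\mid x)$, because there is no unmeasured confounding. Consequently,
$$
k_\epsilon=b_\epsilon-E_\epsilon\{a_\epsilon(\cdot\mid X)\}
$$
is smooth in $\epsilon$, has total mass zero and vanishes at $\epsilon=0$. Let $\tilde s$ be the score of $P\oplus k_\epsilon$. By the chain rule, $P_\epsilon\oplus k_\epsilon$ has score $s+\tilde s$.

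Take the confounder to be a single uniform sign $V$, and put $\gamma=c/2$. For small $\epsilon$, the specification
$$
p_z(X,V)=p_z(X)(1+\gamma V),\qquad f_d(t\mid X,V)=f_d(t\mid X)+Vk_\epsilon(t)/\gamma
$$
generates $P\oplus k_\epsilon$. It satisfies (4b), and it satisfies (1) with unchanged $\psi$. Regularity in $\mathcal M_b$ gives $E(\chi\tilde s)=0$.

Next let $q,a,w$ and $p_z(X)$ be those of $P_\epsilon\oplus k_\epsilon$. The functions
$$
\ell_0=q_{0z}-\{1-p_z(X)\}a,\qquad \ell_1=q_{1z}-p_z(X)(a+w)
$$
do not depend on $z$, by the definitions of $a$ and $w$. They have total mass zero and tend to zero uniformly as $\epsilon\to0$. Hence, for small $\epsilon$,
$$
p_z(X,V)=p_z(X)+\gamma V,\qquad f_0(\cdot\mid X,V)=a-V\ell_0/\gamma,\qquad f_1(\cdot\mid X,V)=a+w+V\ell_1/\gamma
$$
is a valid specification. It generates $P_\epsilon\oplus k_\epsilon$ and satisfies (4a). By the choice of $k_\epsilon$, $T(0)$ has marginal density $b_\epsilon$, so (S3) gives (1) with parameter $\psi_\epsilon$.

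Regularity in $\mathcal M_a$ now shows that $E\{\chi(s+\tilde s)\}$ equals (S4). Since $E(\chi\tilde s)=0$, so does $E(\chi s)$. The conclusion follows as in Step 3. ∎
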